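# A Smooth Elasticity Can Be Estimated Faster Under Independent Forecast Errors Than Under Additive Errors, Given Slutsky Symmetry and Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

We take up a question suggested by El Badawi, Gallant, and Souza (1982): If firms act on mistaken forecasts of prices, and neither the cost function nor the distribution of the mistakes is known, how accurately can an elasticity be estimated? We assume that forecast errors are bounded, independent of prices, and the only source of noise, and that the price density is bounded above and away from zero on some ball. We also assume that the Jacobian of the $d$ demand equations is symmetric and definite, with known bounds on its eigenvalues.

We find a convex objective function, free of the error distribution, whose excess value is Stein's loss for that Jacobian. Minimizing it over the Fourier flexible form estimates the Jacobian consistently in an $L^2$ norm. If the Jacobian and the price density have smoothness $\beta$ and the support of the errors has no wide gaps, the rate is $n^{-\beta/(2\beta+d)}$. This rate cannot be improved even when the error distribution is known. It is faster than the best rate under additive normal errors, which is $n^{-\beta/(2\beta+2+d)}$. The gain is due to Slutsky symmetry: if $d\ge2$ and symmetry is dropped, no estimator improves on the slower rate.

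## 1. Introduction and Main Results

Let $g(p)$ be the cost of producing a fixed output from $N$ inputs at prices $p$. Take the last input as numeraire and put $d=N-1$.

El Badawi, Gallant, and Souza (1982), hereafter EGS, describe two ways in which demand data might arise. In the first, an error is added to the share equations. In the second, the firm acts on a forecast $x_t-e_t$ of the prices $x_t$. Their consistency theorem requires an objective function that satisfies an identification condition. They exhibit one for additive errors but none for forecast errors. Least squares will not serve there, because it estimates the demand system convolved with the unknown error distribution. One might expect forecast errors to be the harder case. We show that, in terms of the attainable rate, they are the easier one.

We consider the model
$$y_t=\nabla F(x_t-e_t),\qquad t=1,2,\dots,$$
where the $d$-vectors $x_t$ and $y_t$ are observed and $\nabla^2F$ is definite. Shephard's lemma delivers it in two ways.¹

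*Quantities.* Let $x$ hold relative prices and let $F(x)=g(x,1)$. Then $y$ holds the first $d$ input quantities and $\nabla^2F$ is the Slutsky matrix. Definiteness is the usual curvature condition in its strict form.

*Shares.* Let $x$ hold log relative prices and let $F(x)=\ln g(e^{x_1},\dots,e^{x_d},1)$. Then $y$ holds the first $d$ cost shares at forecast prices. These are the actual shares if $e$ is read as factor-augmenting productivity. Definiteness is now a real restriction. It holds if all cross elasticities of substitution exceed one or all are less than one, and it excludes Cobb–Douglas.

We take the sign of $\nabla^2F$ as known. Replacing $F(x)$ by $-F(-x)$ and $(x,e)$ by $(-x,-e)$ if necessary, we may suppose that $F$ is convex. Its conjugate $\phi^*$ then satisfies
$$\nabla\phi^*(y_t)=x_t-e_t. \tag{1}$$
The object to be estimated is the *substitution matrix*
$$\Sigma^*(y)=[\nabla^2\phi^*(y)]^{-1},$$
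which is the Jacobian of demand, up to sign, for a firm that operates at $y$. With shares, the elasticities of substitution for $i\ne j$ are
$$\sigma_{ij}(y)=1\pm\Sigma^*_{ij}(y)/(y_iy_j),$$
the sign being that of the original $\nabla^2F$. With quantities, the price elasticities are $\Sigma^*_{ij}(y)\,\partial_j\phi^*(y)/y_i$.

**Assumption 1.** $\mathcal Y$ is a known compact convex subset of $(0,2\pi)^d$ with nonempty interior. The function $\phi^*$ is the restriction to $\mathcal Y$ of a $C^2$ function with period $2\pi$ in each argument.² For known $0<a<b$,
$$2aI\le\nabla^2\phi^*\le(b/2)I\quad\text{on }\mathcal Y.$$

**Assumption 2.** The pairs $(x_t,e_t)$ are independent and identically distributed. The error $e_t$ is independent of $x_t$ and has distribution $P$ with mean zero. On a known open ball $\mathcal X$ with center $x_0$ and radius $2\rho$, prices have a density $\mu$ with known bounds $0<\mu_0\le\mu\le\mu_1$. For $x\in\mathcal X$ and $e$ in the support of $P$, the point $x-e$ lies in $\nabla\phi^*(\mathcal Y)$.

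The ball may be arbitrarily small, and $P$ need not have a density. The next assumption is needed only for the rate. We write $C^s$ for the Hölder space of order $s$, in which the highest derivatives are taken to be Lipschitz when $s$ is an integer.

**Assumption 3.** For some $\beta>0$, the $C^{2+\beta}$ norm of the periodic extension of $\phi^*$ and the $C^\beta(\mathcal X)$ norm of $\mu$ are at most $L$. The support of $P$ is covered by $J$ open balls of radius $\rho/4$, each of probability at least $\pi_0>0$, whose union is connected.

The covering condition holds, for some $J$ and $\pi_0$, whenever the support of $P$ is connected. It also holds for discrete errors with small enough gaps. The estimator does not use $L$, $J$ or $\pi_0$.

Let $U$ be the closed ball with center $x_0$ and radius $\rho$, and let $w$ be the probability density on $U$ given by
$$w(x)\propto(1-|x-x_0|^2/\rho^2)_+^2 .$$
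Accuracy is measured under $\nu$, the distribution that $y$ would have if prices had density $w$. For a matrix, $|\cdot|$ is the Frobenius norm.

Suppose that there are $2n$ observations. Use $n$ of them only to form a kernel estimate $\hat\mu$ of $\mu$ on $U$, truncated to $[\mu_0,\mu_1]$, and put
$$\eta_n^2=E\int_U(\hat\mu-\mu)^2dx.$$
With the standard choices of kernel and bandwidth, $\eta_n\to0$ under Assumption 2 and $\eta_n=O(n^{-\beta/(2\beta+d)})$ under Assumption 3 (see, e.g., Tsybakov, 2009). We suppose these choices made. Define $A=w/\hat\mu$ and $B=-\nabla w/\hat\mu$ on $U$, and let both vanish elsewhere. On the other $n$ observations, the objective function is
$$s_n(\phi)=\frac1n\sum_{t=1}^n\Big[B(x_t)'\nabla\phi(y_t)-A(x_t)\ln\det\nabla^2\phi(y_t)\Big].$$

We apply the Fourier flexible form of Gallant (1981) to the conjugate:
$$\phi(y)=\theta_0+\theta_1'y+\tfrac12y'\Theta y+\sum_{0<\sum_i|k_i|\le K}[u_k\cos(k'y)-v_k\sin(k'y)].$$
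It spans a space of dimension $p_K=O(K^d)$. Let $\Phi_K$ consist of the functions of this form with $aI\le\nabla^2\phi\le bI$ on $\mathcal Y$. Let $\hat\phi$ minimize $s_n$ over $\Phi_K$ subject to
$$\sum_{t=1}^nA(x_t)[\nabla\phi(y_t)-x_t]=0, \tag{2}$$
and put $\hat\Sigma=[\nabla^2\hat\phi]^{-1}$. This is a convex program in the parameters.³

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) If $K_n\to\infty$ and $K_n^d/n\to0$, then $\int|\hat\Sigma-\Sigma^*|^2d\nu\to0$ in probability.*

*(ii) If Assumption 3 also holds and $K_n\asymp n^{1/(2\beta+d)}$, then*
$$\Big(\int|\hat\Sigma-\Sigma^*|^2+|\nabla\hat\phi-\nabla\phi^*|^2\,d\nu\Big)^{1/2}=O_p\big(n^{-\beta/(2\beta+d)}\big),$$
*uniformly over all $(\phi^*,P,\mu)$ that satisfy the assumptions with the same constants.*

The elasticities of substitution displayed above inherit both conclusions, and the price elasticities inherit the second. Part (i) puts no bound on the oscillation of the elasticities.

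To see what the rate depends on, fix a $C^\infty$ function $\phi_0$ that satisfies the bounds of Assumptions 1 and 3 strictly. Suppose that $\bar{\mathcal X}$ is interior to $\nabla\phi_0(\mathcal Y)$, and let prices be uniform on $\mathcal X$. Let $f$ be the density proportional to $(1-|e|^2/\tau^2)^2_+$, where $\tau<\rho/4$ is so small that $\bar{\mathcal X}-\operatorname{supp}f$ is also interior to $\nabla\phi_0(\mathcal Y)$. Consider three models.

(a) *Forecast errors.* Equation (1) holds, the errors have density $f$, and $\phi^*$ is subject to Assumptions 1 through 3.

(b) *Forecast errors without symmetry.* Here $d\ge2$ and $r(y_t)=x_t-e_t$, with the same errors. The map $r$ is a diffeomorphism of $\mathcal Y$ onto $\nabla\phi_0(\mathcal Y)$ that lies in a fixed $C^{1+\beta}$ neighborhood of $\nabla\phi_0$. It need not be a gradient, and $\Sigma^*=(Dr)^{-1}$.

(c) *Additive errors.* Here $y_t=(\nabla\phi^*)^{-1}(x_t)+e_t$, with standard normal errors and $\phi^*$ as in (a). In this model $\nu$ is the distribution of $(\nabla\phi^*)^{-1}(x)$ when $x$ has density $w$.

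**Theorem 2.** *Let $\delta_n=n^{-\beta/(2\beta+d)}$ in model (a), and let $\delta_n=n^{-\beta/(2\beta+2+d)}$ in models (b) and (c). For each $i,j$ there is $c>0$ such that, for all large $n$ and every estimator $\tilde\Sigma$ based on $n$ observations,*
$$\sup\ \Pr\Big[\int(\tilde\Sigma_{ij}-\Sigma^*_{ij})^2d\nu\ge c\,\delta_n^2\Big]\ge\frac17 .$$
*The supremum is over the unknown function in the model. The estimator may use the distributions of prices and errors.*

Thus the rate of Theorem 1 is optimal, and ignorance of $P$ does not slow it. Take three inputs and $\beta=1$, which corresponds to the bounded third derivatives of EGS. The rate is $n^{-1/4}$ with forecast errors and at best $n^{-1/6}$ with additive errors.

Under additive errors, symmetry does nothing for the exponent, since the rate in (c) is the one Stone (1982) obtains for the derivative of an unrestricted regression. Under forecast errors, the comparison of (a) with (b) shows that it does.

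Equation (1) is a special case of the simultaneous equations model of Matzkin (2008) and Berry and Haile (2018), who obtain identification from conditions on the error density and the support of $x$. Duffy and Mavroeidis (2026) give a related result for autoregressions. The closest work on estimation is Matzkin (2015), which recovers structural derivatives from estimated derivatives of the density of the data. That method needs no symmetry, but it needs a smooth error density and rank conditions. The scalar case is the transformation model of Horowitz (1996) and Chiappori, Komunjer, and Kristensen (2015).

Compiani (2022) and Monardo (2026) estimate inverse demand from conditional mean restrictions. These are weaker than independence and lead in general to an ill-posed problem. Chernozhukov, Galichon, Henry, and Pass (2021) and Kono (2026) use gradients of convex functions, but take the distribution of the unobservable as given. Hütter and Rigollet (2021) find the minimax rate for such a map when its input and output distributions are both sampled. For $d\ge2$ and $P$ unknown, we know of no earlier minimax rate for (1), and no earlier proof that symmetry changes the rate.

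The rest of the paper supplies the proofs. The main idea is Lemma 1.

## 2. Structure of the Problem

The likelihood is a useful guide. If the errors have a density $f$, then the density of $y$ given $x$ is
$$f\big(x-\nabla\phi^*(y)\big)\det\nabla^2\phi^*(y).$$
Disturb an elasticity by $h^\beta$ on a region of width $h$. The demand function moves by only $h^{1+\beta}$, and this is all that a regression sees. The determinant moves by $h^\beta$. Forecast errors therefore reveal the elasticities through the crowding and thinning of the observations.

There are two obstacles. The factor $f$ is unknown, and a determinant is one number whereas $\Sigma^*$ is a matrix. Price variation removes the first obstacle, and symmetry with curvature removes the second.

Write $S=(\nabla\phi^*)^{-1}$. The population counterpart of $s_n$ is
$$\bar s(\phi)=\iint\big[-\nabla w(x)'\nabla\phi(y)-w(x)\ln\det\nabla^2\phi(y)\big]\,dx\,dP(e),\qquad y=S(x-e).$$
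Put $\|v\|^2=\int|\nabla^2v|^2d\nu$. From now on $C$ denotes a constant, varying from line to line, that depends only on $d$, $\mathcal Y$ and the constants in the assumptions being used.

**Lemma 1.** *Let Assumptions 1 and 2 hold. If $\phi$ is $C^2$ with positive definite Hessian on $\mathcal Y$, then*
$$\bar s(\phi)-\bar s(\phi^*)=\int\big[\operatorname{tr}(\Sigma^*\nabla^2\phi)-\ln\det(\Sigma^*\nabla^2\phi)-d\big]\,d\nu. \tag{3}$$
*If $aI\le\nabla^2\phi\le bI$ on $\mathcal Y$, then*
$$\frac{\|\phi-\phi^*\|^2}{2b^2}\le\bar s(\phi)-\bar s(\phi^*)\le\frac{\|\phi-\phi^*\|^2}{2a^2}. \tag{4}$$

*Proof.* The map $\nabla\phi^*$ is strongly monotone on the convex set $\mathcal Y$, so $S$ is well defined and Lipschitz. Fix $e$ in the support of $P$. By the inverse function theorem, $x\mapsto\nabla\phi(S(x-e))$ is $C^1$ on $\mathcal X$ with Jacobian $\nabla^2\phi\,\Sigma^*$. The weight $w$ is $C^1$ with compact support in $\mathcal X$, so
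$$-\int\nabla w'\,\nabla\phi\,dx=\int w\operatorname{tr}(\nabla^2\phi\,\Sigma^*)\,dx.$$
Integrating over $e$ gives
$$\bar s(\phi)=\int[\operatorname{tr}(\Sigma^*\nabla^2\phi)-\ln\det\nabla^2\phi]\,d\nu,$$
and (3) follows by subtraction.

Put $\Delta=\nabla^2\phi-\nabla^2\phi^*$ and $H_s=\nabla^2\phi^*+s\Delta$. The integrand of (3) is the remainder in the first order expansion of $-\ln\det$ about $H_0$, namely
$$\int_0^1(1-s)\,\big|H_s^{-1/2}\Delta H_s^{-1/2}\big|^2ds .$$
Since $aI\le H_s\le bI$, this lies between $|\Delta|^2/(2b^2)$ and $|\Delta|^2/(2a^2)$. □

The integrand of (3) is the loss function of James and Stein (1961). The removal of an unknown density by integration by parts is familiar from Härdle and Stoker (1989) and Hyvärinen (2005). A log determinant appears in the likelihood of a transport map with a known reference density, as in Wang and Marzouk (2022). Here a term linear in $\phi$ takes the place of that density.

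The limit of the least squares criterion in EGS measures the distance between shares, so a bound on higher derivatives is needed to reach the elasticities. By (4), $\bar s$ measures the distance between substitution matrices directly.

The sampling error in $s_n$ involves first derivatives as well as second. The next lemma relates the two.

**Lemma 2.** *Under Assumptions 1 through 3, every $h\in C^1(\mathcal Y)$ satisfies*
$$\operatorname{Var}_\nu(h)\le C\int|\nabla h|^2d\nu .$$

*Proof.* Put $\tilde h=h\circ S$, so that $|\nabla\tilde h|\le|\nabla h|/a$. Let $m(e)$ and $D(e)$ be the mean and variance of $\tilde h$ under the density $w_e(z)=w(z+e)$. Then
$$\operatorname{Var}_\nu(h)=ED(e)+\operatorname{Var}m(e).$$

The inequality of Brascamp and Lieb (1976) states that a density $e^{-V}$ on a convex set with $\nabla^2V\ge\kappa I$ satisfies $\operatorname{Var}(\tilde h)\le\kappa^{-1}E|\nabla\tilde h|^2$. The Hessian of $-\ln w$ is at least $(4/\rho^2)I$. Hence $ED(e)\le C\int|\nabla h|^2d\nu$, and it remains to show that $\operatorname{Var}m(e)\le C\,ED(e)$.

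If $|e-e'|\le\rho$, then $\int\min(w_e,w_{e'})\ge c_0$ for a constant $c_0>0$ that depends only on $d$. Integrate the inequality
$$|m(e)-m(e')|^2\le2|\tilde h-m(e)|^2+2|\tilde h-m(e')|^2$$
against this minimum to get
$$c_0|m(e)-m(e')|^2\le2D(e)+2D(e').$$

The $j$th ball of Assumption 3 contains a support point $\bar e_j$ with $D(\bar e_j)\le ED(e)/\pi_0$. Because the union of the balls is connected, any two support points $e,e'$ are joined through distinct points $\bar e_j$ by at most $J+1$ steps of length at most $\rho$. Therefore
$$|m(e)-m(e')|^2\le\frac{4(J+1)}{c_0}\Big[D(e)+D(e')+\sum_{j=1}^JD(\bar e_j)\Big].$$
Averaging over independent $e$ and $e'$ completes the proof. □

## 3. Consistency and Rate of Convergence

We now prove Theorem 1. Write $E_n$ for the average over the $n$ observations that enter $s_n$.

*Approximation.* Let $\phi_K$ be the de la Vallée Poussin mean of the periodic extension of $\phi^*$, of degree at most $K/d$ in each argument. Put
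$$\alpha_K=\sup_{\mathcal Y}|\nabla^2\phi_K-\nabla^2\phi^*|.$$
These means commute with differentiation and give best uniform approximations up to a constant factor. So $\alpha_K\to0$, and under Assumption 3 Jackson's theorem gives $\alpha_K\le CK^{-\beta}$ (Timan, 1963). Take $K$ so large that $\alpha_K\le a$. Then $\phi_K\in\Phi_K$.

*Removal of the constraint.* The functions $A$ and $B$ are bounded, and given $\hat\mu$ the mean of $A(x_t)$ is at least $\mu_0/\mu_1$. By Chebyshev's inequality the event
$$\mathcal E=\{E_nA\ge\mu_0/(2\mu_1)\}$$
has probability at least $1-C/n$. On $\mathcal E$ define
$$\tilde s_n(\phi)=s_n(\phi)-(E_nB)'E_n[A\nabla\phi]/E_nA.$$
This function is convex and is unchanged when a linear function is added to $\phi$. Where (2) holds, it differs from $s_n$ by a constant. Every member of $\Phi_K$ can be made to satisfy (2) by adding a linear function. Hence $\hat\phi$ minimizes $\tilde s_n$ over all of $\Phi_K$.

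*Sampling error.* For $\gamma>0$ let
$$V(\gamma)=\Big\{v:\ \phi_K+v\in\Phi_K,\ \|v\|\le\gamma,\ \int\nabla v\,d\nu=0\Big\},$$
and let $\ell(\gamma)$ be the supremum of $(\int|\nabla v|^2d\nu)^{1/2}$ over $V(\gamma)$. The gradients are Lipschitz on $\mathcal Y$ with constant $b$, so $\ell(\gamma)\le C$ in all cases. Under Assumption 3, Lemma 2 applied to each $\partial_iv$ gives $\ell(\gamma)\le C\gamma$.

Put $\lambda_v=\ln\det\nabla^2(\phi_K+v)-\ln\det\nabla^2\phi_K$. Then $\lambda_0=0$, and for $v,\tilde v\in V(\gamma)$,
$$|\lambda_v-\lambda_{\tilde v}|\le(\sqrt d/a)\,|\nabla^2v-\nabla^2\tilde v|. \tag{5}$$
Define
$$W(\gamma)=\sup_{v\in V(\gamma)}\Big\{\big|E_n[B'\nabla v-A\lambda_v]-\bar s(\phi_K+v)+\bar s(\phi_K)\big|+\big|E_n[A\nabla v]\big|\Big\}.$$
We claim that
$$EW(\gamma)\le C\,[\gamma+\ell(\gamma)]\,\big(\sqrt{p_K/n}+\eta_n\big). \tag{6}$$

To prove this, condition on $\hat\mu$. First replace the two sample averages by their expectations. The two terms in braces become the absolute values of
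$$\iint\Big(\frac\mu{\hat\mu}-1\Big)(-\nabla w'\nabla v-w\lambda_v)\,dx\,dP
\quad\text{and}\quad
\iint\Big(\frac\mu{\hat\mu}-1\Big)w\nabla v\,dx\,dP,$$
where the second uses $\int\nabla v\,d\nu=0$. Our choice of $w$ satisfies $|\nabla w|+w\le C\sqrt w$. By (5) and the Cauchy–Schwarz inequality, both integrals are at most
$$C[\gamma+\ell(\gamma)]\Big(\int_U(\hat\mu-\mu)^2dx\Big)^{1/2}.$$

Next consider the deviations of the averages from their expectations. Let $\mathcal L$ be a linear space of functions of one observation, of dimension at most $p$. Expansion in an orthonormal basis and the Cauchy–Schwarz inequality give
$$E\sup_{q\in\mathcal L,\ Eq^2\le s^2}|E_nq-Eq|\le s\sqrt{p/n}. \tag{7}$$
Since $(A^2+|B|^2)\mu\le Cw$, inequality (7) applies with $s=C\ell(\gamma)$ to $B'\nabla v$ and to each component of $A\nabla v$.

For the remaining term $A\lambda_v$ we use the contraction inequality of Maurer (2016). It states that if real functions $\psi_t$ and vector functions $q_t$ on a countable set satisfy $|\psi_t(v)-\psi_t(\tilde v)|\le|q_t(v)-q_t(\tilde v)|$, then
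$$E\sup_v\sum_t\epsilon_t\psi_t(v)\le\sqrt2\,E\sup_v\sum_t\xi_t'q_t(v).$$
Here the $\epsilon_t$ and the components of the $\xi_t$ are independent random signs. By continuity we may replace $V(\gamma)$ with a countable dense subset containing zero.

Symmetrize, and apply the inequality conditionally on the data with
$$\psi_t(v)=\pm A(x_t)\lambda_v(y_t),\qquad q_t(v)=(\sqrt d/a)\,A(x_t)\operatorname{vec}\nabla^2v(y_t).$$
This is permitted by (5). The functions $\xi_t'q_t(v)$ have mean zero and second moment at most $C\gamma^2$, and they lie in a linear space of dimension at most $p_K$. By (7), the expected supremum of the deviation of $E_n[A\lambda_v]$ is at most $C\gamma\sqrt{p_K/n}$. Taking expectations over $\hat\mu$ proves (6).

*Convexity.* Let $\gamma\ge4b\alpha_K/a$. If $v\in V(\gamma)$ and $\|v\|=\gamma$, then by (4)
$$\bar s(\phi_K+v)-\bar s(\phi_K)\ge\frac{(\gamma-\alpha_K)^2}{2b^2}-\frac{\alpha_K^2}{2a^2}\ge\frac{\gamma^2}{16b^2}.$$
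On $\mathcal E$ the ratio $|E_nB|/E_nA$ is bounded, so
$$\tilde s_n(\phi_K+v)-\tilde s_n(\phi_K)\ge\gamma^2/(16b^2)-CW(\gamma).$$

Suppose that $\|\hat\phi-\phi_K\|\ge\gamma$. Some point of the segment from $\phi_K$ to $\hat\phi$ is at distance $\gamma$ from $\phi_K$. After addition of a linear function, it has the form $\phi_K+v$ with $v\in V(\gamma)$. By convexity, $\tilde s_n$ is no larger there than at $\phi_K$. Hence $W(\gamma)\ge\gamma^2/C$ on $\mathcal E$. Markov's inequality and (6) give
$$\Pr\big[\|\hat\phi-\phi_K\|\ge\gamma\big]\le\frac{C[\gamma+\ell(\gamma)]\big(\sqrt{p_K/n}+\eta_n\big)}{\gamma^2}+\frac Cn. \tag{8}$$

Observe that $\|\phi_K-\phi^*\|\le\alpha_K$ and that $|\hat\Sigma-\Sigma^*|\le a^{-2}|\nabla^2\hat\phi-\nabla^2\phi^*|$. Part (i) follows from (8) with $\gamma$ fixed and $\ell(\gamma)\le C$.

For part (ii), put $\delta_n=n^{-\beta/(2\beta+d)}$. Each of $\alpha_K$, $\sqrt{p_K/n}$ and $\eta_n$ is at most $C\delta_n$, and $\ell(\gamma)\le C\gamma$. For $\gamma=\Lambda\delta_n$ with $\Lambda$ large, the right side of (8) is at most $C/\Lambda+C/n$. This proves the rate for $\hat\Sigma$.

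*The gradient.* Write
$$\nabla\hat\phi-\nabla\phi^*=\zeta+\nabla\hat v+\nabla v_K.$$
Here $\zeta$ is a constant vector, and $\hat v$ and $v_K$ are $\hat\phi-\phi_K$ and $\phi_K-\phi^*$ adjusted by linear functions so that their gradients have $\nu$-mean zero. We have $\sup_{\mathcal Y}|\nabla v_K|\le C\alpha_K$, and Lemma 2 gives $\int|\nabla\hat v|^2d\nu=O_p(\delta_n^2)$. Equations (1) and (2) imply
$$\zeta\,E_nA=E_n[Ae]-E_n[A\nabla\hat v]-E_n[A\nabla v_K].$$

The errors are bounded by Assumption 2, have mean zero, and are independent of prices. So the first term on the right is $O_p(n^{-1/2})$. When $\|\hat v\|\le\Lambda\delta_n$, the second is at most $W(\Lambda\delta_n)$, whose mean is at most $C\Lambda\delta_n^2$. The third is $O(\delta_n)$. Thus $\zeta=O_p(\delta_n)$. All these bounds are uniform over the class. □

A bound on third derivatives, such as EGS impose, restores their uniform mode of convergence, here in probability.

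**Corollary.** *In Theorem 1(i), suppose also that the periodic extension of $\phi^*$ is $C^3$, with third derivatives bounded by $b_3/2$ on $\mathcal Y$. Add to the definition of $\Phi_K$ the requirement that third derivatives be bounded by $b_3$ on $\mathcal Y$. Then $|\hat\Sigma-\Sigma^*|\to0$ in probability, uniformly over the support of $\nu$.*

*Proof.* The new set is convex, is unchanged by adding linear functions, and contains $\phi_K$ for large $K$. So the proof above applies and $\|\hat\phi-\phi^*\|\to0$ in probability. The functions $\nabla^2\hat\phi-\nabla^2\phi^*$ have a common Lipschitz constant. By compactness, balls of any fixed radius centered in the support of $\nu$ have measure bounded away from zero. Convergence in $L^2(\nu)$ therefore implies uniform convergence on that support. □

## 4. Lower Bounds

We prove Theorem 2 by Assouad's method (Tsybakov, 2009). Constants may now depend on $\phi_0$ and $f$ as well.

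Put $r_0=\nabla\phi_0$ and $\Sigma_0=(Dr_0)^{-1}$. Choose a cube $G$ interior to $\mathcal Y$ whose image under $r_0$ lies within $\rho/2$ of $x_0$. Divide it into $M\asymp h^{-d}$ cubes $G_k$ with side $h$ and centers $\bar y_k$. On $G_k$ write $u=(y-\bar y_k)/h$. Let $\chi$ be a nonzero radial $C^\infty$ function supported in $\{|u|\le1/4\}$, and let $\varepsilon>0$ be small. To each $\omega\in\{0,1\}^M$ we attach a map $r_\omega$ that equals $r_0$ outside $G$.

*The alternatives.* For models (a) and (c), let $r_\omega=\nabla\phi_\omega$, where
$$\phi_\omega=\phi_0+\varepsilon h^{2+\beta}\omega_k\chi(u)\quad\text{on }G_k .$$

For model (b), let $r_\omega=r_0\circ T_\omega$. On $G_k$, the map $T_\omega$ rotates $y$ about $\bar y_k$ through the angle $\varepsilon h^\beta\omega_k\chi(u)$, in the plane of coordinate $i$ and one other coordinate $i'$. Each sphere about $\bar y_k$ is rotated rigidly. Hence $T_\omega$ is a diffeomorphism of $G_k$ with $\det DT_\omega=1$.

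In both constructions, the derivatives of order $l$ of $r_\omega-r_0$ are $O(\varepsilon h^{1+\beta-l})$ and are supported in balls separated by at least $h/2$. The perturbation therefore has $C^{1+\beta}$ norm $O(\varepsilon)$, and $\phi_\omega-\phi_0$ has $C^{2+\beta}$ norm $O(\varepsilon)$.

Extended by the identity, $r_\omega\circ r_0^{-1}$ is $C^1$-close to the identity. It is thus a diffeomorphism of $\mathbb R^d$, and it preserves each $r_0(G_k)$. So for small $\varepsilon$ the alternatives belong to their models.⁴ Because $\tau<\rho/4$, the density of $\nu$ on $G$ is bounded away from zero, uniformly in $\omega$ and $h$.

*Separation.* On $G_k$, the matrix $\Sigma_\omega=(Dr_\omega)^{-1}$ depends on $\omega$ only through $\omega_k$. Changing $\omega_k$ from $0$ to $1$ changes it by
$$-\varepsilon h^\beta\,\Sigma_0(\bar y_k)\,\nabla^2\chi(u)\,\Sigma_0(\bar y_k)+o(h^\beta)$$
in models (a) and (c), and by
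$$-\varepsilon h^\beta\,D\xi(u)\,\Sigma_0(\bar y_k)+o(h^\beta)$$
in model (b). Here $\xi(u)=\chi(u)\Omega u$, where $\Omega$ is the generator of the rotation, so that $\xi_i(u)=\pm\chi(u)u_{i'}$.

The $(i,j)$ entry of the first matrix product is the second derivative of $\chi$ along columns $i$ and $j$ of $\Sigma_0(\bar y_k)$. That of the second is the derivative of $\xi_i$ along column $j$. A derivative of a nonzero compactly supported function along a nonzero direction cannot vanish identically. Since $G$ is compact, there is $c_1>0$ such that, for small $h$, the two possible values of the $(i,j)$ entry are at squared $L^2(G_k)$ distance at least
$$c_1\varepsilon^2h^{2\beta+d}. \tag{9}$$

*Information.* In models (a) and (b), the density of $y$ given $x$ is $f(x-r_\omega(y))\det Dr_\omega(y)$. The function $\sqrt f$ is bounded and Lipschitz, and the determinants are bounded above and away from zero. A change in $\omega_k$ affects the density only on $G_k$, where it moves $r_\omega$ by $O(\varepsilon h^{1+\beta})$.

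In (a) the determinant moves by $O(\varepsilon h^\beta)$. The squared Hellinger distance for one observation is then $O(\varepsilon^2h^{2\beta+d})$.

In (b) we have $\det Dr_\omega(y)=\det Dr_0(T_\omega y)$, which moves by only $O(\varepsilon h^{1+\beta})$. The squared Hellinger distance is $O(\varepsilon^2h^{2\beta+2+d})$.

In (c) the regression function $r_\omega^{-1}$ moves by $O(\varepsilon h^{1+\beta})$ on the set $r_0(G_k)$, which has volume $O(h^d)$. The squared Hellinger distance is again $O(\varepsilon^2h^{2\beta+2+d})$.

Take $h\asymp n^{-1/(2\beta+d)}$ in (a), and $h\asymp n^{-1/(2\beta+2+d)}$ in (b) and (c). In each case $h^\beta\asymp\delta_n$. For small fixed $\varepsilon$, the laws of the sample under two vectors $\omega$ that differ in one place are within $1/2$ in total variation.

*Conclusion.* Given an estimator, let $\hat\omega_k$ select whichever of the two candidates is nearer to $\tilde\Sigma_{ij}$ in $L^2(G_k)$. Draw $\omega$ uniformly. Each $\hat\omega_k$ is wrong with probability at least $1/4$. The number of mistakes has mean at least $M/4$ and never exceeds $M$, so it is at least $M/8$ with probability at least $1/7$.

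Each mistake contributes at least a quarter of (9) to $\int_G(\tilde\Sigma_{ij}-\Sigma^*_{ij})^2dy$. Since $M\asymp h^{-d}$ and the density of $\nu$ is bounded below on $G$, the loss is then at least $c\,\delta_n^2$. The probability bound holds on average over $\omega$, and hence for some $\omega$. □

The same rotations show that symmetry is needed even for Theorem 1(i) when $d\ge2$. Let the errors be uniform on a set that contains $\mathcal X-O$ for some ball $O$ interior to $r_0(\mathcal Y)$. Let $T$ be a rotation of the above kind supported in $O$. Then $r_0$ and $T\circ r_0$ have different Jacobians, yet they give the same density of $y$ for every $x\in\mathcal X$.

## Footnotes

1. EGS display their forecast equation for shares with the error in the level of prices. Our quantity version keeps the error in levels, and our share version uses the logarithmic coordinates that they suggest for cost functions. We do not treat the combination of shares with errors in levels, or noise added to $y_t$ on top of the forecast error. Independence of $e_t$ and $x_t$ corresponds to the product measure in their Assumption 2. They allow more general price sequences than we do.

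2. Periodicity is a convenience. A smooth function on $\mathcal Y$ can be extended, cut off inside the cube, and repeated.

3. Apart from $\theta_0$, which plays no role, the feasible set is nonempty and compact whenever some $A(x_t)$ is positive. Otherwise let $\hat\phi$ be any member of $\Phi_K$.

4. Since $\phi_\omega\to\phi_0$ in $C^2$, the alternatives in (a) and (c) also inherit any strict monotonicity or concavity condition satisfied by the cost function that corresponds to $\phi_0$.
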